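# Spectral Identifiability for World Models: A Proof by Decoder Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear world model with diagonal latent dynamics can recover the factors of the system it predicts. Mai et al. [2026] proved this at zero multi-lag loss for factors with disjoint spectra, using interpolation polynomials and functional calculus. We prove their theorem in full by a simpler argument. Each decoder column is an eigenvector of the true dynamics, so it lies in a single factor. After one matrix inversion, this uses only the definition of an eigenvalue. Keeping track of the residual of the same eigenvector equation gives their contour stability bound in a slightly sharper form. Two supporting results give approximate recovery without localizing the learned poles, and show that a model with $m$ latent coordinates for a $D$-dimensional state recovers the factor projectors from lags $0,\dots,m-D+1$. This lag threshold is sharp.

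## 1 Introduction

A world model encodes a state, advances the code with a learned transition, and decodes a prediction. When the environment consists of independently evolving factors, one would like each latent coordinate to describe just one of them. The identifiability theorem of Mai et al. [2026, Theorem 3], which gives their paper its title, guarantees this for linear models with diagonal transitions, provided that different factors share no eigenvalue.

Let $A=\bigoplus_k A_k$ be the true dynamics, with factor projectors $\Pi_k$, and let $E,\Lambda,C$ be the encoder, diagonal transition and decoder. The original proof constructs polynomials $p_k$ with $p_k(A)=\Pi_k$ and controls their degrees through the minimal polynomial. It then transfers them to $\Lambda$ and identifies each $p_k(\Lambda)$ as a coordinate projector.

All of these steps can be omitted. Zero loss gives $AC=C\Lambda$, so the $k$th component of the $j$th decoder column satisfies
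$$(A_k-\lambda_jI)\,\Pi_kc_j=0. \tag{1}$$
The map $A_k-\lambda_jI$ is singular for at most one $k$. Hence $c_j$ has only one nonzero component, which is factor alignment.

Theorem 1 records this argument together with every other assertion of the original theorem. Theorem 2 recovers its robust extension [Mai et al., 2026, Theorem 4]. Propositions 1 and 2 apply the same argument to unlocalized poles and to overcomplete models. No result of the original paper is used as an input.

## 2 Related Work

**Identifiability from latent dynamics.** The closest work is Mai et al. [2026], to whom the statement of Theorem 1 is due. Their proof also starts from $E=C^{-1}$ and notes that the higher lags are redundant at zero loss. We replace the passage from this observation to factor alignment. Their commutant calculation and triangle-inequality estimate are already immediate, and we repeat these arguments for completeness. Identifiability up to maps commuting with the dynamics was established more generally by Ahuja et al. [2021]. Zhang et al. [2026] treat controlled world models with nonlinear observations, and Dhor and Chen [2026] treat finite-sample recovery of Koopman spectra. Both address different identification problems from the one here.

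**Disjoint spectra and Sylvester equations.** The shortest alternative route we know uses Sylvester's theorem that $FX=XG$ forces $X=0$ when $F$ and $G$ have disjoint spectra [Bhatia and Rosenthal, 1997]. One sorts the poles by factor and applies that theorem to the off-diagonal blocks of $C$. Koliha [2001] gives a closely related characterization of disjoint block spectra by double commutation. The usual algebraic proof of Sylvester's theorem again passes through matrix polynomials, together with the Cayley–Hamilton theorem. For a single column, however, $G$ is a scalar and there is nothing to prove. Treating Sylvester equations column by column is classical [Bartels and Stewart, 1972], and the fact about eigenvectors expressed by (1) is elementary linear algebra. We claim neither as new. Our observation is that (1) suffices for the identifiability theorem.

**Residual bounds and realizations.** Estimating subspace errors from residuals goes back at least to Davis and Kahan [1970]. The integral in Theorem 2 is a form of the formula of Rosenblum [1956], which we verify directly. The separation in Proposition 1 is Demmel's variant of the quantity $\mathrm{sep}_\lambda$ of Varah [1979]; see Mitchell [2023]. The dimension count in Proposition 2 is the standard one for reachable subspaces [Kailath, 1980].

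## 3 Theoretical Framework

We treat exact recovery first, then approximate recovery, and then two consequences of the method. The alignment proof appears in full in Section 3.2. The remaining arguments are sketched here and completed in Appendix A.

### 3.1 Definitions

**Definition 1 (Diagonal linear world model).** *A model is a triple $(C,\Lambda,E)$ with $C\in\mathbb C^{D\times m}$, $E\in\mathbb C^{m\times D}$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$. The $\lambda_j$ are its poles, and $c_j=Ce_j$ are its decoder columns. Its residual is $N:=AC-C\Lambda$, with columns $Ne_j=(A-\lambda_jI)c_j$. For $J\subseteq\{1,\dots,m\}$, $P_J$ denotes the projector onto the coordinates in $J$.*

**Definition 2 (Multi-lag loss).** *With $q$ the degree of the minimal polynomial of $A$ and $q_+:=\max\{q,2\}$, put*
$$\mathcal L(C,\Lambda,E):=\sum_{h=0}^{q_+-1}\|C\Lambda^hE-A^h\|_F^2 .$$

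**Standing assumptions.** We use the setting of Mai et al. [2026, Assumption 3]. Models are square, meaning $m=D$, except in Proposition 2 and its example.

**Assumption 1 (Spectrally separated factors).** *The space $\mathbb C^D$ is the orthogonal sum of nonzero $A$-invariant subspaces $U_1,\dots,U_K$, with projectors $\Pi_1,\dots,\Pi_K$. The matrix $A$ is diagonalizable, and no two of the restrictions $A_k:=A|_{U_k}$ share an eigenvalue.*

In particular, $\sum_k\Pi_k=I$ and $\Pi_kA=A\Pi_k$.

### 3.2 Joint Encoder/Decoder Factorization by Decoder Columns

**Theorem 1 (Spectral identifiability; Mai et al., 2026, Theorem 3).** *Under Assumption 1, the following hold.*

*(a) Alignment. If $\mathcal L(C,\Lambda,E)=0$, then $CE=I$ and $C\Lambda E=A$. The sets $I_k:=\{j:\lambda_j\in\mathrm{spec}(A_k)\}$ partition the latent coordinates, and for every $k$,*
$$CP_{I_k}E=\Pi_k,\qquad P_{I_k}E=E\Pi_k .$$

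*(b) Ambiguity. Given a zero-loss model $(C_0,\Lambda,E_0)$, the zero-loss models with the same $\Lambda$ are exactly $(C_0R,\Lambda,R^{-1}E_0)$, where $R$ is invertible and $R\Lambda=\Lambda R$. These $R$ are the arbitrary invertible mixings among coordinates with equal poles, and are diagonal when the spectrum is simple. Every zero-loss model has this form after a simultaneous permutation of coordinates and poles.*

*(c) Necessity of lag one. If $q=1$, matching only the lags $h\le q-1$ does not force $C\Lambda E=A$.*

*(d) Approximate filters. Suppose $p_k(x)=\sum_{h=0}^{q-1}a_{k,h}x^h$ satisfies $p_k(A)=\Pi_k$, and $\|C\Lambda^hE-A^h\|_F\le\varepsilon$ for $0\le h<q_+$. Then*
$$\|Cp_k(\Lambda)E-\Pi_k\|_F\le\varepsilon\sum_{h=0}^{q-1}|a_{k,h}|.$$

*Proof of (a).* Lags $0$ and $1$ give $CE=I$ and $C\Lambda E=A$. The matrices are square, so $E=C^{-1}$ and $AC=C\Lambda$. Thus $c_j\ne0$ and $Ac_j=\lambda_jc_j$.

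Applying $\Pi_k$ gives $A_k(\Pi_kc_j)=\lambda_j\Pi_kc_j$, so $\Pi_kc_j=0$ unless $j\in I_k$. The sets $I_k$ are disjoint and $\sum_k\Pi_kc_j=c_j\neq0$. Hence $j$ belongs to exactly one $I_k$, and $\Pi_kc_j=c_j$ for that $k$.

Column by column, this says $\Pi_kC=CP_{I_k}$. Since $E=C^{-1}$, both identities follow. □

*Proof sketch for (b)–(d).* Substitute $C=C_0R$ for (b), change the poles while keeping $C=E=I$ for (c), and expand $p_k$ for (d). Details are in Appendix A.1, which also covers real $2\times2$ blocks. □

**Contribution.** The proof uses no interpolation, functional calculus or theorem on matrix equations. The minimal polynomial serves only to define the loss, and the polynomial in (d) is supplied by the hypothesis. Orthogonality of the factors is not used in Theorem 1.

### 3.3 Approximate Recovery from the Column Residual

**Theorem 2 (Contour stability).** *Under Assumption 1, fix $k$ and any square model. Let $\Gamma$ be a positively oriented simple closed contour avoiding the spectra of $A$ and $\Lambda$, such that the eigenvalues of $A$ inside it are exactly those of $A_k$. Let $J$ index the poles inside $\Gamma$, and put*
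$$\ell:=\frac{\mathrm{len}(\Gamma)}{2\pi},\qquad d:=\mathrm{dist}(\Gamma,\mathrm{spec}\,\Lambda),\qquad \mathfrak R:=\max_{z\in\Gamma}\|(zI-A)^{-1}\|_{\rm op}.$$
*Write $\eta_{CE}:=\|CE-I\|_{\rm op}$, $\eta_{EC}:=\|EC-I\|_{\rm op}$ and $\Delta:=A-C\Lambda E$. Then*
$$
\begin{aligned}
\|CP_JE-\Pi_k\|_{\rm op}
&\le \eta_{CE}+\frac{\ell\,\mathfrak R}{d}\,\|N\|_{\rm op}\|E\|_{\rm op}\\
&\le \ell\,\mathfrak R\left[\eta_{CE}+\frac{\|C\|_{\rm op}\|E\|_{\rm op}}{d}\big(\|\Delta\|_{\rm op}+\|\Lambda\|_{\rm op}\eta_{EC}\big)\right].
\end{aligned}
$$
*If $A=S\Lambda_\star S^{-1}$ with $\Lambda_\star$ diagonal, then $\mathfrak R\le\|S\|_{\rm op}\|S^{-1}\|_{\rm op}/\mathrm{dist}(\Gamma,\mathrm{spec}\,A)$.*

*Proof sketch.* For any coordinate set $J$,
$$\Pi_k-CP_JE=\Pi_k(I-CE)+(\Pi_kC-CP_J)E. \tag{2}$$
Testing the columns of $\Pi_kC-CP_J$ against left eigenvectors of $A$ turns them into scalar Cauchy integrals of the residual. Bounding the resulting matrix integral gives the claim. □

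The second bound is that of Mai et al. [2026, Theorem 4]. Their exact-inverse case follows by setting $\eta_{CE}=\eta_{EC}=0$. The first bound shows that the additive term $\eta_{CE}$ needs no resolvent factor.

### 3.4 Supporting Consequences for Unlocalized Poles and Overcomplete Models

Theorem 2 deteriorates when a pole approaches the contour. A quantitative reading of (1) avoids this dependence, at the price of using the Frobenius norm. For $K\ge2$, define
$$s_k(z):=\min_{u\in U_k,\ \|u\|_2=1}\|(A-zI)u\|_2,\qquad \delta:=\min_{k\ne l}\ \inf_{z\in\mathbb C}\max\{s_k(z),s_l(z)\}.$$

**Proposition 1 (Recovery without pole localization).** *Under Assumption 1 with $K\geq 2$, we have $\delta>0$. Given any square model, assign each coordinate $j$ to a factor minimizing $s_k(\lambda_j)$, and let $J_1,\dots,J_K$ be the resulting sets. Then*
$$\|CP_{J_k}E-\Pi_k\|_F\le\|CE-I\|_F+\frac{\|E\|_{\rm op}\|N\|_F}{\delta}.$$
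*If the errors at lags $0$ and $1$ have Frobenius norm at most $\varepsilon<1$, then*
$$\|N\|_F\le\frac{\varepsilon}{1-\varepsilon}\,(1+\|A\|_{\rm op})\,\|C\|_{\rm op}.$$

*Proof sketch.* On each factor other than the assigned one, the smallest singular value of $A-\lambda_jI$ is at least $\delta$. The part of $c_j$ outside the assigned factor therefore has norm at most $\|Ne_j\|_2/\delta$. Sum the squares and use (2). □

For rectangular models, Mai et al. assume that $\mathrm{im}(E)$ is $\Lambda$-invariant. For recovery of the projectors, additional lags can replace that hypothesis.

**Proposition 2 (Sharp lag threshold for overcomplete models).** *Under Assumption 1, let $m\ge D$ and define $I_k$ as in Theorem 1. If $C\Lambda^hE=A^h$ for $0\le h\le m-D+1$, then $CP_{I_k}E=\Pi_k$ for every $k$. Conversely, for every such $A$ with $K\ge2$ and every $m\ge D$, some model matches the lags $0\le h\le m-D$ but has $CP_JE\neq\Pi_1$ for every coordinate set $J$.*

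*Proof sketch.* The matched lags make $N$ vanish on the smallest $\Lambda$-invariant subspace containing $\mathrm{im}(E)$. Apply (1) to the decoded vectors of an eigenbasis of that subspace. For the converse, choose cross-factor terms that cancel at exactly the required lags. □

## 4 Numerical Illustrations and Results

The following examples are exact and can be checked by hand.

For Theorem 1, take
$$A=\begin{bmatrix}1/2&1\\0&1/4\end{bmatrix}\oplus[\,3/4\,],\qquad \Lambda=\mathrm{diag}(1/2,\,3/4,\,1/4).$$
The eigenvector equations force the decoder columns to be nonzero multiples of $(1,0,0)^\top$, $(0,0,1)^\top$ and $(4,-1,0)^\top$. Thus $I_1=\{1,3\}$ and $I_2=\{2\}$.

For Theorem 2 and Proposition 1, take $A=\Lambda=\mathrm{diag}(0,1)$ with two scalar factors, $C=\left[\begin{smallmatrix}1&0\\t&1\end{smallmatrix}\right]$ and $E=C^{-1}$. The projector error and the residual both have norm $|t|$. On the circle $|z|=1/2$ we have $\ell=d=1/2$ and $\mathfrak R=2$, while $\delta=1/2$. Both residual bounds equal $2|t|\,\|E\|_{\rm op}$.

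For Proposition 2, keep $A=\mathrm{diag}(0,1)$ and take
$$C=\begin{bmatrix}1&1&1\\0&1&0\end{bmatrix},\qquad\Lambda=\mathrm{diag}(0,1,-1),\qquad E=\begin{bmatrix}1&-2\\0&1\\0&1\end{bmatrix}.$$
Lags $0$ and $1$ match. The only sets $J$ for which $CP_JE$ has the diagonal of $\Pi_1$ are $\{1\}$ and $\{1,3\}$. They leave upper-right entries $-2$ and $-1$, respectively.

## 5 Discussion & Conclusion

### 5.1 Discussion

**What the columns explain.** Diagonal dynamics split $AC=C\Lambda$ into one equation per latent coordinate. Disjoint spectra then confine each solution to one factor. In a square model, lags $0$ and $1$ already impose all these equations. In an overcomplete model, the further lags impose the relation on latent directions that the dynamics reach from the encoder's image.

### 5.2 Limitations & Future Work

The results concern autonomous linear dynamics and do not show that training reaches small loss. The approximate bounds depend on the norms of the encoder and decoder. Proposition 2 is exact and recovers the projectors $CP_{I_k}E$, without identifying every latent coordinate. A quantitative version would need to control how weakly a latent direction can be reached. The Krylov bottleneck, generalization, gradient-flow and downstream bounds of Mai et al. are separate results and are not treated here.

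### 5.3 Conclusion

Spectral identifiability follows from the eigenvector equation for each decoder column. The residual of that equation controls approximate recovery, and the same equation on the reachable subspace determines how many lags an overcomplete model needs.

## References

K. Ahuja, J. Hartford, and Y. Bengio. Properties from mechanisms: An equivariance perspective on identifiable representation learning. arXiv:2110.15796, 2021.

R. H. Bartels and G. W. Stewart. Solution of the matrix equation $AX+XB=C$. *Communications of the ACM*, 15:820–826, 1972.

R. Bhatia and P. Rosenthal. How and why to solve the operator equation $AX-XB=Y$. *Bulletin of the London Mathematical Society*, 29:1–21, 1997.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7:1–46, 1970.

A. Dhor and P.-Y. Chen. Intrinsic structure: Spectral identifiability for mechanistic interpretability. arXiv:2608.10172, 2026.

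T. Kailath. *Linear Systems*. Prentice-Hall, 1980.

J. J. Koliha. Block diagonalization. *Mathematica Bohemica*, 126:237–246, 2001.

H. Mai, H. Nguyen, L. Doan, N. Vu, K. Nguyen, N. Duong, N. Ul Islam, and T. Do. Spectral identifiability for world models: Polynomial projectors, resolvent stability, and a Krylov bottleneck. In *Advances in Neural Information Processing Systems*, 2026.

T. Mitchell. Fast computation of $\mathrm{sep}_\lambda$ via interpolation-based globality certificates. *Electronic Transactions on Numerical Analysis*, 58:402–431, 2023.

M. Rosenblum. On the operator equation $BX-XA=Q$. *Duke Mathematical Journal*, 23:263–269, 1956.

J. M. Varah. On the separation of two matrices. *SIAM Journal on Numerical Analysis*, 16:216–222, 1979.

X. Zhang, Y. Guan, B. Zhang, H. Li, Y.-Q. Zhang, and S. E. Li. On the identifiability of controlled world models. arXiv:2607.22430, 2026.

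## A Full Proofs

### A.1 Proof of Theorem 1

*Proof.* Part (a) was proved in Section 3.2.

(b) Zero loss is equivalent to $E=C^{-1}$ and $C\Lambda C^{-1}=A$, since these identities give all powers. Put $R=C_0^{-1}C$. As $A=C_0\Lambda C_0^{-1}$, the conditions become invertibility of $R$, $E=R^{-1}E_0$, and $R\Lambda=\Lambda R$. The last condition reads $(\lambda_j-\lambda_{j'})R_{jj'}=0$, so it restricts exactly the entries joining distinct poles.

If $(C',\Lambda',E')$ is any zero-loss model, each $\lambda$ occurs $\dim\ker(A-\lambda I)$ times on the diagonal of both $\Lambda$ and $\Lambda'$. Hence $\Lambda'=Q\Lambda Q^{-1}$ for a permutation matrix $Q$, and $(C'Q,\Lambda,Q^{-1}E')$ has zero loss.

(c) If $q=1$, then $A=aI$. The model $C=E=I$, $\Lambda=(a+1)I$ matches lag $0$ and fails lag $1$.

(d) Apply the triangle inequality to
$$Cp_k(\Lambda)E-\Pi_k=\sum_{h=0}^{q-1}a_{k,h}(C\Lambda^hE-A^h).\qquad\square$$

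**Real implementations.** Suppose that $A$, the $\Pi_k$ and the model are real, with nonreal conjugate poles stored in $2\times2$ blocks of $\Lambda$. Choose a complex block-diagonal $T$ that diagonalizes each block, and apply (a) to $(CT,T^{-1}\Lambda T,T^{-1}E)$. Each $\mathrm{spec}(A_k)$ is closed under conjugation, so $I_k$ is a union of whole blocks. Thus $P_{I_k}$ commutes with $T$, and $CP_{I_k}E=\Pi_k$ holds in the real coordinates.

### A.2 Proof of Theorem 2

*Proof.* For $x\notin\Gamma$, let $\chi(x)=\frac1{2\pi i}\oint_\Gamma\frac{dz}{z-x}$, which is $1$ inside $\Gamma$ and $0$ outside.

Let $w\neq0$ be a row vector with $wA=aw$. It annihilates $(A-aI)U_l$, and this space equals $U_l$ unless $a\in\mathrm{spec}(A_l)$. Hence $w\Pi_k=\chi(a)w$. Since $wNe_j=(a-\lambda_j)wc_j$,
$$w(\Pi_kC-CP_J)e_j=\big(\chi(a)-\chi(\lambda_j)\big)wc_j=\frac1{2\pi i}\oint_\Gamma\frac{wNe_j}{(z-a)(z-\lambda_j)}\,dz .$$
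Such row vectors span the dual space because $A$ is diagonalizable. Therefore
$$\Pi_kC-CP_J=\frac1{2\pi i}\oint_\Gamma(zI-A)^{-1}N(zI-\Lambda)^{-1}\,dz ,$$
and this matrix has operator norm at most $\ell\,\mathfrak R\|N\|_{\rm op}/d$. Identity (2) and $\|\Pi_k\|_{\rm op}=1$ give the first bound.

For the second bound, note that $N=\Delta C+C\Lambda(EC-I)$, so
$$\|N\|_{\rm op}\le\|C\|_{\rm op}\big(\|\Delta\|_{\rm op}+\|\Lambda\|_{\rm op}\eta_{EC}\big).$$
Also, any $a\in\mathrm{spec}(A_k)$ satisfies $|z-a|^{-1}\le\mathfrak R$ on $\Gamma$, and hence $1=\chi(a)\le\ell\,\mathfrak R$.

The estimate for $\mathfrak R$ follows from $(zI-A)^{-1}=S(zI-\Lambda_\star)^{-1}S^{-1}$. □

### A.3 Proof of Proposition 1

*Proof.* Each $s_k$ is continuous, tends to infinity with $|z|$, and vanishes exactly on $\mathrm{spec}(A_k)$. For $k\neq l$, the function $\max\{s_k,s_l\}$ therefore attains a positive minimum. Thus $\delta>0$.

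Let $k(j)$ be the factor assigned to $j$. For $l\ne k(j)$ we have $s_l(\lambda_j)=\max\{s_l(\lambda_j),s_{k(j)}(\lambda_j)\}\ge\delta$. By orthogonality,
$$\|Ne_j\|_2^2=\sum_l\|(A-\lambda_jI)\Pi_lc_j\|_2^2\ge\delta^2\sum_{l\ne k(j)}\|\Pi_lc_j\|_2^2 .$$
Column $j$ of $\Pi_kC-CP_{J_k}$ equals $\Pi_kc_j$ if $k\ne k(j)$, and $-\sum_{l\ne k}\Pi_lc_j$ otherwise. In both cases its norm is at most $\|Ne_j\|_2/\delta$. Hence $\|\Pi_kC-CP_{J_k}\|_F\le\|N\|_F/\delta$, and (2) gives the first inequality.

If $\|CE-I\|_F\le\varepsilon<1$, then $CE$ is invertible, and $E^{-1}=(CE)^{-1}C$ has operator norm at most $\|C\|_{\rm op}/(1-\varepsilon)$. The second inequality follows from
$$N=\big[A(CE-I)+(A-C\Lambda E)\big]E^{-1}.\qquad\square$$

### A.4 Proof of Proposition 2

*Proof.* Put $r=m-D$ and $V_h=\sum_{t=0}^h\Lambda^t\,\mathrm{im}(E)$. Since $CE=I$, we have $\dim V_0=D$. The recursion $V_{h+1}=V_0+\Lambda V_h$ shows that this chain grows strictly until it becomes constant. It can grow at most $r$ times, so $V_r$ is $\Lambda$-invariant. For $h\le r$,
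$$N\Lambda^hE=A\,C\Lambda^hE-C\Lambda^{h+1}E=0,$$
so $N$ vanishes on $V_r$.

As an invariant subspace of a diagonal matrix, $V_r$ is spanned by eigenvectors of $\Lambda$. If $v\in V_r$ and $\Lambda v=\lambda v$, then $ACv=\lambda Cv$. As in (1), $\Pi_kCv$ equals $Cv$ when $\lambda\in\mathrm{spec}(A_k)$ and equals $0$ otherwise. The same is true of $CP_{I_k}v$. Thus $\Pi_kC=CP_{I_k}$ on $V_r\supseteq\mathrm{im}(E)$, and $\Pi_k=\Pi_kCE=CP_{I_k}E$.

For sharpness, choose an eigenbasis $u_1,\dots,u_D$ of $A$ with $u_1\in U_1$ and $u_2\in U_2$. Let $a_j$ be the eigenvalues and $w_j$ the dual row vectors. For large $\tau>0$, set
$$(\mu_1,\dots,\mu_{r+2})=(a_1,a_2,\tau,2\tau,\dots,r\tau),\qquad \beta_j=\prod_{l\ne j}(\mu_j-\mu_l)^{-1}.$$
For $0\le h\le r$, the rational function $z^h/\prod_l(z-\mu_l)$ is $O(|z|^{-2})$ at infinity. Its residues therefore sum to zero, which gives $\sum_j\beta_j\mu_j^h=0$.

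Define a model with the following $m$ coordinates.

| Coordinates | Pole | Decoder column | Encoder row |
|---|---|---|---|
| first | $a_1$ | $u_1$ | $w_1+\beta_1w_2$ |
| second | $a_2$ | $u_2+\beta_2u_1$ | $w_2$ |
| one for each $3\le j\le D$ | $a_j$ | $u_j$ | $w_j$ |
| one for each $3\le j\le r+2$ | $\mu_j$ | $u_1$ | $\beta_jw_2$ |

Then $C\Lambda^hE=A^h+\big(\sum_j\beta_j\mu_j^h\big)u_1w_2$, which equals $A^h$ for $h\le r$.

Suppose that $CP_JE=\Pi_1$. The identity $w_1\Pi_1u_1=1$ forces the first coordinate into $J$, and $w_2\Pi_1u_2=0$ excludes the second. Then $w_1\Pi_1u_2=0$ gives $\beta_1+\sum_{j\in B}\beta_j=0$ for some $B\subseteq\{3,\dots,r+2\}$. As $\tau\to\infty$, however,
$$|\beta_1|\sim\frac{\tau^{-r}}{r!\,|a_1-a_2|},\qquad \beta_j=O(\tau^{-r-1})\quad(j\ge3).$$
For sufficiently large $\tau$ we have $|\beta_1|>\sum_{j\ge3}|\beta_j|$, so no such $J$ exists. □
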